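\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathcal{E}}
\begin{document}

\title{Maximal Clustering in Sparse Synchronizable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much clustering is compatible with synchronization. We
consider large sparse networks (undirected, unweighted and otherwise
arbitrary) whose Laplacian eigenratio lies below the threshold
$\beta$ set by the oscillators, and we maximize the node-averaged
clustering coefficient. For all $\beta$ above an absolute constant,
which we do not compute, we prove that the limiting maximum is
exactly $1-(\beta-1)/(\beta^2-2\beta+2)$, and that almost every node
of an optimal network has local clustering close to $1$ or to $1/2$.
For every $\beta>2$, this value is approached by equal cliques
sharing single nodes, and it lies within $9/(4\beta^2)$ of the
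maximum. For $\beta>3$, sparse synchronizable regular networks fall
strictly short of it.
\end{abstract}

\maketitle

Watts and Strogatz~\cite{WS} characterized a \textit{small world} by
two properties: short paths, and a high clustering coefficient $C$,
which measures how often two neighbors of a node are coupled to each
other. Barahona and Pecora~\cite{BP} studied the dynamics of such
networks. Starting from the master stability function~\cite{PC},
they reduced synchronizability to a bound on the ratio of the extreme
non-zero eigenvalues of the Laplacian. They found that a ring with
random shortcuts generally meets this bound while still clustered, at
a threshold tied to the decay of the clustering. This suggests a
question about all networks: how much clustering \textit{must} be
given up in order to synchronize?

Simulations indicate that clustering~\cite{MM,Wu} and unequal
degrees~\cite{NMLH} both hinder global synchronization, although such
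statistics do not determine the eigenratio~\cite{ABJ}. Graphs of very
high or maximal clustering have been studied under constraints on
size and degree~\cite{Watts,BM,GHJR}, with no condition on the
spectrum. The rigorous results closest to our question are of two
kinds. Chapman, Linial and Peled~\cite{CLP} found the optimal
spectral gap of regular graphs in which all edges lie in the same
number of triangles. Gleich and Seshadhri~\cite{GS} (see
also~\cite{YBL}) showed that high transitivity forces a neighborhood
with a small boundary, by counting each open two-edge path from its
ends. Applied to $C$, their count loses the ratio of the mean degree
to the maximum degree, which can be as small as the inverse of the
eigenratio.

Here we maximize $C$ over all sparse synchronizable networks, with no
assumption on their degrees. We find the maximum exactly when the
admissible eigenratio is large enough, and we bracket it by explicit
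bounds whenever the admissible eigenratio exceeds $2$. The proof uses
a weighted form of the count in~\cite{GS}, in which each clique
through a node must lose a fixed amount to the rest of the network.
We then compare the result with regular networks. Unequal degrees
turn out to help: for large eigenratios they halve the clustering
that has to be given up.

Take a connected simple graph with $n$ nodes, maximum degree
$k_{\max}$ and Laplacian $G$. Let $\theta_1$ and $\theta_{\max}$ be
the smallest non-zero eigenvalue and the largest eigenvalue of $G$.
Following~\cite{BP}, we call the network \textit{synchronizable} if
\begin{equation}
\theta_{\max}/\theta_1<\beta ,
\label{eq:sync}
\end{equation}
where $\beta$ depends on the oscillators and on the form of their
coupling, but not on the graph. The local clustering $C_v$ is the
fraction of pairs of neighbors of $v$ that are joined by an edge (any
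value in $[0,1]$ may be assigned to nodes of degree one). As
in~\cite{WS}, $C=n^{-1}\sum_v C_v$. A sequence of networks is
\textit{sparse} if the fraction $f$ of pairs of nodes joined by an
edge tends to zero. Let $C_{\max}(\beta)$ be the supremum of
$\limsup C$ over all sparse sequences that satisfy (\ref{eq:sync}),
and put
\begin{equation}
C_*(\beta)=1-\frac{\beta-1}{\beta^2-2\beta+2}.
\end{equation}

\textit{Theorem.} (i) For every $\beta>2$,
\begin{equation}
C_*(\beta)\le C_{\max}(\beta)\le
1-\frac1\beta\Big(1-\frac1\beta\Big)\Big(1-\frac1{4\beta}\Big)
\le C_*(\beta)+\frac{9}{4\beta^2}.
\label{eq:bracket}
\end{equation}
(ii) There is an absolute constant $\beta_0$ such that
$C_{\max}(\beta)=C_*(\beta)$ for all $\beta\ge\beta_0$.
(iii) Let $\beta\ge\beta_0$, and let $C\to C_*(\beta)$ along a sparse
synchronizable sequence. Then all but $o(n)$ nodes have either
$C_v=1-o(1)$, or $C_v=1/2+o(1)$ and degree $(1-o(1))k_{\max}$.

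The networks that approach $C_*$ are built by gluing cliques along an
expander, as in~\cite{CLP}, but leaving some nodes in one clique
only. Choose a connected $h$-regular graph, the \textit{backbone}.
Replace each of its vertices by a clique of $m>h$ nodes, and let two
cliques share one node for each backbone edge. Every clique then has
$h$ shared nodes and $m-h$ private ones.

The Laplacian is the sum of the Laplacians of the cliques, so
$\theta_{\max}\le2m$. A function that sums to zero on each clique is
an eigenvector with eigenvalue $m$ if it is supported on private
nodes, and with eigenvalue $2m$ if it is supported on shared nodes.
The orthogonal complement of these functions is spanned by functions
$P\xi$ and $H\xi$, where $\xi$ runs over the adjacency eigenvectors
of the backbone. Here $P\xi$ equals $\xi_i$ on the private nodes of
clique $i$, $H\xi$ equals $\xi_i+\xi_j$ on the node shared by cliques
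$i$ and $j$, and both vanish elsewhere. If $\xi$ has eigenvalue
$\mu$, then
\[
GP\xi=hP\xi-(m-h)H\xi,\qquad GH\xi=-(h+\mu)P\xi+(2m-h-\mu)H\xi .
\]
The remaining eigenvalues of $G$ therefore solve
\begin{equation}
\theta^2-(2m-\mu)\,\theta+m(h-\mu)=0 .
\label{eq:quadratic}
\end{equation}
The constant eigenvector ($\mu=h$) gives $0$ and $2m-h$.

Take the complete graph as backbone, so that every other $\mu$ is
$-1$. Fix $z\in(1/\beta,1/2)$, and let $m\to\infty$ with
$h/m\to4z(1-z)$. The roots of (\ref{eq:quadratic}), divided by $2m$,
tend to $z$ and $1-z$. Hence (\ref{eq:sync}) holds for large $m$,
while $f=O(1/m)$. Private nodes have $C_v=1$. Shared nodes make up a
fraction $h/(2m-h)$ of all nodes and have $C_v\to1/2$. Thus
\[
1-C\to \frac{z(1-z)}{1-2z(1-z)},
\]
and letting $z\to1/\beta$ proves $C_{\max}\ge C_*$.

For the upper bounds we measure sets in units of the largest
neighborhood. Give each node the mass $1/(k_{\max}+1)$. Write $|X|$
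for the mass of a set, $\int$ for summation against this mass,
$\langle\phi,\psi\rangle=\int\phi\psi$, and $M=n/(k_{\max}+1)$ for
the total mass. From now on each node counts as adjacent to itself,
and $N_v$ is the set of nodes adjacent to $v$. Define
\[
d_v=|N_v|\le1,\qquad t_{uv}=|N_u\cap N_v|,\qquad
q_{uv}=|N_v\setminus N_u|,\qquad A\phi(v)=\int_{N_v}\phi .
\]
The \textit{loss} at $v$ is the fraction of ordered pairs in $N_v$
that are not adjacent:
\begin{equation}
\lambda_v=d_v^{-2}\int_{u\in N_v}q_{uv}\;\le\;1-C_v .
\label{eq:loss}
\end{equation}
It suffices to bound its mean $\bar\lambda=M^{-1}\int\lambda$ from
below.

We have $k_{\max}+1\le\theta_{\max}$~\cite{GM}, and the trace of $G$
gives $\theta_1\le fn$. By (\ref{eq:sync}), $M\ge1/(\beta f)$, which
tends to infinity. The variational principle for $\theta_1$ gives
\[
\int d_v\,\phi(v)^2-\langle\phi,A\phi\rangle\ge
\frac1\beta\Big[\int\phi^2-\frac1M\Big(\int\phi\Big)^2\Big].
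\]
Set $\epsilon=(1-M^{-1/2})/\beta$, which tends to $1/\beta$, and
$a=1-\epsilon$. Then
\begin{equation}
\E(\phi)\equiv\int(d_v-\epsilon)\phi(v)^2-\langle\phi,A\phi\rangle\ge0
\quad\text{whenever}\quad\Big(\int\phi\Big)^2\le\sqrt M\int\phi^2 .
\label{eq:gap}
\end{equation}
For large $M$ this covers every $\phi$ whose support has mass at most
$2$. In particular, the indicator of one node shows that
$d_v\ge\epsilon$. Moreover, if $\phi\ge0$ is supported in a
neighborhood, then
\begin{equation}
\E(\phi)\ge\int_{x:\,\phi(x)=0}\frac{[A\phi(x)]^2}{d_x}.
\label{eq:extend}
\end{equation}
To see this, let $\psi(x)=A\phi(x)/d_x$ where $\phi$ vanishes, and
$\psi=0$ elsewhere. Since $\int\psi\le\epsilon^{-1}\int\phi$,
(\ref{eq:gap}) applies to $\phi+\psi$ for large $M$. Expanding
$\E(\phi+\psi)\ge0$ and using $\E(\psi)\le\int d_x\psi(x)^2$ gives
(\ref{eq:extend}).

We now attach a trial function $\varphi_u$ to every node $u$. For
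$v\in N_u$ put
\[
g_u(v)=\min\{1,\,q_{uv}/(a\,d_v)\},\qquad \varphi_u(v)=1-g_u(v),
\]
and let both functions vanish outside $N_u$. On $N_u$ they satisfy
\begin{equation}
g_u(v)\ge q_{uv}/d_v\ge q_{uv}\ge d_v-d_u,\qquad
t_{uv}-\epsilon\le\varphi_u(v)\le t_{uv}/d_v .
\label{eq:elementary}
\end{equation}
Define the \textit{leak} $\ell_u$ and two auxiliary quantities by
\[
\ell_u=\int g_u,\qquad R_u=\int_v g_u(v)\,\frac{1-d_v}{d_v},\qquad
r_u=(1-d_u)\lambda_u .
\]
By (\ref{eq:loss}), $a\int_u g_u(v)\le d_v\lambda_v$. Exchanging the
order of summation gives
\begin{equation}
a\int\ell\le\int(\lambda-r),\qquad a\int R\le\int r .
\label{eq:count}
\end{equation}

Wherever $\varphi_u(v)>0$ we have $a\,d_v\,g_u(v)=q_{uv}$, and hence
\[
(d_v-\epsilon)\varphi_u(v)=t_{uv}-\epsilon+\epsilon(1-d_v)g_u(v).
\]
Also $t_{uv}=A(g_u+\varphi_u)(v)$ and $\varphi_u(v)\le d_u/d_v$.
Therefore every $X\subseteq N_u$ obeys
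\begin{equation}
0\le\E(\varphi_u1_X)\le
\big\langle\varphi_u1_X,\,A(g_u+\varphi_u1_{N_u\setminus X})\big\rangle
-\epsilon\int_X\varphi_u+\epsilon\,d_uR_u .
\label{eq:part}
\end{equation}
For $X=N_u$, the bound $Ag_u\le\ell_u$ and the identity
$\int\varphi_u=d_u-\ell_u$ yield
\begin{equation}
0\le\E(\varphi_u)\le(\ell_u-\epsilon)(d_u-\ell_u)+\epsilon\,d_uR_u .
\label{eq:whole}
\end{equation}
If $\ell_u<\epsilon$, then $1-\ell_u/d_u\ge1-\ell_u/\epsilon$, so
$(\epsilon-\ell_u)^2\le\epsilon^2R_u$. In all cases,
\begin{equation}
\epsilon-\ell_u\le\epsilon\sqrt{R_u}.
\label{eq:root}
\end{equation}
The right side is at most $R_u+\epsilon^2/4$, and (\ref{eq:count})
gives $\bar\lambda\ge a\epsilon(1-\epsilon/4)$. This is the upper
bound on $C_{\max}$ in (\ref{eq:bracket}). The last inequality there
follows from $1-2a\epsilon\ge a^2$, which gives
$a\epsilon/(1-2a\epsilon)-a\epsilon(1-\epsilon/4)\le9\epsilon^2/4$.
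Part (i) is proved.

Where does the remaining loss come from? In our construction a private
node has leak $\epsilon$ in the limit, but a shared node has leak
$2\epsilon$, since each of its cliques contributes separately. Both
values equal $\epsilon(1+2\lambda_u)$. We will show that, after some
transfers between nodes, this is a lower bound on average in any
network. The argument uses absolute constants
$\delta\ll\gamma\ll1$, with $\gamma$ chosen first. We then take
$\beta_0$ so large that $\epsilon$ is small compared with both.

Call $u$ \textit{tiny} if $d_u<2\epsilon$. Suppose that
$\ell_u<\epsilon$. If $\ell_u\le d_u/2$, then (\ref{eq:whole}) gives
$\epsilon-\ell_u\le2\epsilon R_u\le R_u/4$. Otherwise $u$ is tiny and
$\ell_u>\epsilon/2$, so (\ref{eq:root}) gives
$\epsilon-\ell_u\le R_u/4+\epsilon^2\le R_u/4+2\epsilon\ell_u$.
Define the \textit{surplus} and the \textit{demand} of $u$ by
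\[
S_u=\max\{\ell_u-\epsilon,0\}+\tfrac14(R_u+r_u),\qquad
D_u=2\epsilon(\lambda_u+p_u),\quad\text{where}\quad
p_u=\int_{v\ \rm tiny}g_v(u).
\]
By (\ref{eq:count}), $a^{-1}\int\lambda\ge\int[\ell+R/2+r/(2a)]$.
Since $\int p=\int_{\rm tiny}\ell$, the two bounds on
$\epsilon-\ell_u$ lead to
\begin{equation}
\Big(\frac1a-2\epsilon\Big)\int\lambda-\epsilon M\;\ge\;
\int\Big(S+\frac r4-D\Big)+\frac{\epsilon}{2}\int r .
\label{eq:budget}
\end{equation}
If the right side is non-negative, then
$\bar\lambda\ge a\epsilon/(1-2a\epsilon)$, which is part (ii).

Since $p_u\le\lambda_u/a$, we have $D_u\le5\epsilon\lambda_u$. Thus
$D_u\le r_u/4$ unless $d_u>1-20\epsilon$, in which case we call $u$
\textit{full}. A node is a \textit{donor} if it is not full or if its
loss is at most $1/10$. Donors pass surplus to their neighbors
through the two quantities
\[
T_u=\int_{v\ \rm donor}\varphi_v(u)\int_{x\in N_u\setminus N_v}
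\frac{A\varphi_v(x)}{d_x},\qquad
U_u=\int_{v\ \rm donor}\frac{g_v(u)}{\ell_v}\,S_v ,
\]
where terms of $U_u$ with $\ell_v=0$ are omitted. By
(\ref{eq:whole}), $\E(\varphi_v)\le S_v$. Summing over $u$, and using
(\ref{eq:extend}) in the case of $T$, we find
\begin{equation}
\int T\le\int_{\rm donors}S,\qquad \int U\le\int_{\rm donors}S .
\label{eq:transfer}
\end{equation}
We claim that every full node $u$ satisfies
\begin{align}
D_u&\le(S_u+T_u)/8 &&\text{if }\lambda_u\le\gamma,\label{eq:A}\\
\max\{D_u,\epsilon\}&\le S_u+U_u/8 &&\text{if }\lambda_u>\gamma .\label{eq:B}
\end{align}
A full donor has $D_u\le\epsilon/2$, so these claims give
$D_u\le S_u/2+(T_u+U_u)/8$ for such a node. Nodes that are not donors
are covered by (\ref{eq:B}). With (\ref{eq:transfer}) we obtain
\begin{equation}
\int\Big(S+\frac r4-D\Big)\ge\frac14\int_{\rm donors}S
+\int_{\rm others}\Big(S+\frac U8-D\Big)\ge0 .
\label{eq:total}
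\end{equation}
Part (ii) is thus reduced to (\ref{eq:A}) and (\ref{eq:B}).

To prove (\ref{eq:A}), let $u$ be full with $\lambda_u\le\gamma$, and
suppose for a contradiction that $S_u+T_u<40\epsilon\lambda_u$. Let
$Y=\{v\in N_u:q_{vu}\le0.01\}$. Then $u\in Y$, and
$|N_u\setminus Y|\le100\gamma$ by (\ref{eq:loss}). Because $u$ is
full, each $v\in Y$ has $q_{uv}\le q_{vu}+20\epsilon\le0.011$ and
$d_v\ge0.98$. It follows that $d_v^2\lambda_v\le\gamma+0.022$, so $v$
is a donor. It also follows that adjacent $v,w\in Y$ have
$q_{vw}\le0.021$, so $\varphi_v(w)\ge0.9$.

A node $x\in N_u$ splits $Y$ into parts of mass $y_x=|Y\cap N_x|$ and
$\bar y_x=|Y\setminus N_x|$. Each node of the smaller part is
adjacent to a mass at least $0.48$ of the larger part. Therefore
\begin{equation}
T_u\ge\frac13\int_{x\in N_u}\frac{\min\{y_x,\bar y_x\}}{d_x}.
\label{eq:Tlower}
\end{equation}
Let $X=\{x\in N_u:y_x\le\sqrt\gamma\}$, which is disjoint from $Y$,
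and let $Z=N_u\setminus(X\cup Y)$. The minimum in (\ref{eq:Tlower})
equals $y_x$ on $X$ and $\bar y_x$ on $Y$. On $Z$ it is at least
$\sqrt\gamma$, because $\bar y_x\ge0.01-100\gamma$ there. Hence
\[
\int_X y_x/d_x\le3T_u,\qquad \int_Y\bar y_x\le3T_u,\qquad
|Z|\le3T_u/\sqrt\gamma .
\]
Counting the non-adjacent pairs in $N_u$ gives
$d_u^2\lambda_u\le\int_Y\bar y_x+2|Z|+2|X|$. As
$T_u<40\epsilon\lambda_u$, this forces $|X|\ge\lambda_u/3$.

On $X$ we have $A\varphi_u\le\int\varphi_u-1/2$. Keeping this gain in
the derivation of (\ref{eq:whole}) gives $\int_Xg_u\le2S_u$. On $X$
we also have $t_{ux}\le2\sqrt\gamma$, so
$\varphi_u(x)\le2\sqrt\gamma/d_x$. Now apply (\ref{eq:part}) to $X$,
noting that $g_u+\varphi_u=1$ on $Y\cup Z$:
\[
\epsilon|X|\le(\epsilon+|X|)\int_Xg_u+\int_X\varphi_u(x)\,y_x
+|X||Z|+\epsilon R_u .
\]
Since $|X|\le100\gamma$ and $R_u\le4S_u$, the right side is at most
an absolute constant times $\sqrt\gamma\,\epsilon\lambda_u$. For
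small $\gamma$ this contradicts $|X|\ge\lambda_u/3$, and (\ref{eq:A})
follows.

To prove (\ref{eq:B}), let $u$ be full with $\lambda_u>\gamma$. We
may assume that
\begin{equation}
S_u+U_u<40\epsilon ,
\label{eq:small}
\end{equation}
since otherwise $S_u+U_u/8\ge5\epsilon\ge D_u$. In particular
$\ell_u=O(\epsilon)$. We will show that $N_u$ is mostly a union of
approximate cliques, and that each of them contributes $\epsilon$ to
the leak, up to an error covered by $U_u$ and $R_u$.

First, \textit{the nodes of $N_u$ with $d_v\le\delta$ have mass less
than $1/20$}. In this step the implied constants do not depend on
$\delta$. Suppose the statement fails. For $s\in[\delta,2\delta]$ let
$X=\{v\in N_u:d_v\le s\}$, so that $|X|\ge1/20$. Let
$W=\{w\in N_u:d_w>0.99\}$ and $\tau_w=|N_w\cap X|$. A neighbor $v$ of
$u$ with $d_v\le2\delta$ is a donor with $g_v(u)\ge1/2$ and
$\ell_v\le2\delta$. The total surplus of these nodes is therefore at
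most $4\delta U_u=O(\delta\epsilon)$.

The edges $vw$ with $v\in X$ and $w\notin X$ are of three kinds.
Those with $w\notin N_u$ have mass
$\int_Xq_{uv}\le2\delta\ell_u=O(\delta\epsilon)$. Next take
$w\in N_u\setminus W$, and choose $s$ uniformly at random. An edge
with $d_v\le2\delta$ and $d_w>d_v$ leaves $X$ with probability at
most
\[
\min\{1,(d_w-d_v)/\delta\}\le3(d_w-d_v)/d_w\le3g_v(w).
\]
The integral of $g_v(w)$ over such $w$ is at most $99R_v=O(S_v)$. We
can thus fix $s$ so that edges of this second kind also have mass
$O(\delta\epsilon)$. Finally, edges with $w\in W$ have
$g_v(w)\ge1-3\delta$, so their mass is
\[
\int_W\tau\le(1-3\delta)^{-1}\int_X\ell\le\epsilon|X|+O(\delta\epsilon).
\]
The mass of all edges leaving $X$ equals $\E(1_X)+\epsilon|X|$. So
(\ref{eq:extend}) gives
\[
\epsilon|X|+\int_W\tau^2\le\int_W\tau+O(\delta\epsilon).
\]
The last two inequalities imply $\int_W\tau^2=O(\delta\epsilon)$ and
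$\int_W\tau\ge\epsilon/21$. On $W$ we have
$g_u(w)\ge d_w-(d_u-|X|+\tau_w)\ge0.04-\tau_w$. By the
Cauchy--Schwarz inequality,
\[
\frac{0.04\,\epsilon}{21}-O(\delta\epsilon)\le\int_Wg_u\tau\le
\Big(\ell_u\int_W\tau^2\Big)^{1/2}=O(\sqrt\delta\,\epsilon).
\]
This is impossible for small $\delta$. From here on the implied
constants may depend on $\gamma$ and $\delta$.

Second, \textit{most of $N_u$ is covered by a bounded number of
approximate cliques}. Put $\eta=\sqrt\epsilon\,U_u$, so that
$\eta\le\epsilon$. A neighbor $v$ of $u$ with $d_v\le1-\delta$ is a
donor with $g_v(u)\ge\delta/2$ and $\ell_v\le\epsilon+S_v$. The
integral of $S_v/(\epsilon+S_v)$ over these nodes is thus $O(U_u)$,
and those with $S_v>\eta$ have mass $O(\sqrt\epsilon)$. (If $U_u=0$
there are none.) Since $\int_{N_u}q_{uv}\le\ell_u$, the neighbors
with $q_{uv}>\sqrt\epsilon$ also have mass $O(\sqrt\epsilon)$. Call
all other nodes of $N_u$ \textit{ordinary}. They satisfy
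$q_{vu}=1-d_v+O(\sqrt\epsilon)$.

Because $\int_{N_u}q_{vu}=d_u^2\lambda_u$ and $\lambda_u>\gamma$, the
ordinary nodes with $d_v\le1-\gamma/2$ have mass at least $\gamma/3$.
Each of them has $\ell_v\le2\epsilon$. By (\ref{eq:elementary}), each
is therefore adjacent to a mass $O(\epsilon)$ of nodes with
$d_w>1-\delta$. On the other hand, an ordinary node with
$d_w>1-\delta$ is adjacent to all but $2\delta$ of $N_u$, and hence
to a mass at least $\gamma/4$ of them. Counting these edges in both
ways shows that the ordinary nodes with $d_w>1-\delta$ have mass
$O(\epsilon)$. Call an ordinary node \textit{good} if
$\delta<d_v\le1-\delta$. By the first step, good nodes fill all of
$N_u$ except for a mass at most $1/20+O(\sqrt\epsilon)$.

We choose good nodes $v_1,v_2,\ldots$ in turn, and set
\[
X_i=(N_u\cap N_{v_i})\setminus(X_1\cup\dots\cup X_{i-1}).
\]
As long as the uncovered part of $N_u$ has mass above $1/10$, it
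contains good nodes of mass at least $1/30$. Each node $v_l$ already
chosen satisfies
$\int_{x\notin N_{v_l}}t_{xv_l}\le\ell_{v_l}\le2\epsilon$. So we can
pick an uncovered good node $v_i$ with $t_{v_iv_l}=O(\epsilon)$ for
all $l<i$, and then $|X_i|\ge\delta/2$. The process stops after $j$
steps, where $1\le j\le2/\delta$. It leaves a remainder $X_{j+1}$ of
mass $\rho\le1/10$. If $j=1$, then $\rho\ge d_u-d_{v_1}\ge\delta/2$.

For $i\le j$ we have $\lambda_{v_i}\le r_{v_i}/\delta=O(\eta)$. Thus
the non-adjacent pairs in $X_i$ have mass $O(\eta)$. The set
$B_i=\{w\in N_{v_i}:t_{v_iw}<d_{v_i}/2\}$ also has mass $O(\eta)$,
and it contains all the tiny nodes of $X_i$. Since
$\sum_{i\le j}|X_i|^2\ge(d_u-\rho)^2/j$, we conclude that
\begin{equation}
\lambda_u\le1-1/j+3\rho+O(\eta),\qquad p_u\le\rho+O(\eta).
\label{eq:demand}
\end{equation}

Third, \textit{the parts contribute to the leak separately}. For
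$1\le i\le j+1$ let $\phi_i=\varphi_u1_{X_i}$ and
$m_i=\int\phi_i=|X_i|-\int_{X_i}g_u$. Put
\[
E=\sum_i\E(\phi_i),\qquad \kappa=\sum_{i\ne l}\langle\phi_i,A\phi_l\rangle .
\]
For $l>i$, the functions $\varphi_{v_i}$ and $\phi_l$ have disjoint
supports, and $\E$ is non-negative on their span. Therefore
\[
\langle\varphi_{v_i},A\phi_l\rangle^2\le\E(\varphi_{v_i})\,\E(\phi_l)\le\eta E .
\]
By (\ref{eq:elementary}), $\phi_i\le(3/\delta)\varphi_{v_i}+1_{B_i}$
for $i\le j$. It follows that
\begin{equation}
\kappa=O\big(\eta+\sqrt{\eta E}\,\big).
\label{eq:cut}
\end{equation}

Let $K=8/\delta$ and $\omega_i=\min\{1/m_i,K\}\ge1$, so that
$\omega_im_i=1$ for $i\le j$. Multiply (\ref{eq:part}) for $X_i$ by
$\omega_i$ and sum over $i$. With $\pi=\sum_i\omega_iA\phi_i$, the
result is
\[
E\le\int g_u\pi-\epsilon\sum_i\omega_im_i+O(\kappa+\epsilon R_u).
\]
Consider $x\in X_i$. If $t_{ux}\le1/(2K)$, then $\pi(x)\le1/2$.
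Otherwise $\varphi_u(x)\ge1/(3K)$, and so
\[
\pi(x)\le\omega_im_i+3K^2\phi_i(x)\sum_{l\ne i}A\phi_l(x).
\]
Hence
$\int g_u\pi\le\sum_i\max\{\omega_im_i,1/2\}\int_{X_i}g_u+O(\kappa)$.
By (\ref{eq:cut}), the $O(\kappa)$ terms together are at most
$E+O(\eta)$. Writing $b=\omega_{j+1}m_{j+1}\le1$, we arrive at
\[
\ell_u\ge\epsilon(j+b)+\min\{1-b,1/2\}\int_{X_{j+1}}g_u-O(\eta+\epsilon R_u).
\]
If $b\le1/2$, then $b=Km_{j+1}$, and the two terms that come from the
remainder add up to at least $\epsilon K\rho$. If $b>1/2$, then
$m_{j+1}>1/(2K)$ and $m_{j+1}=\rho-O(\epsilon)\ge\rho/2$, so
$b\ge\min\{1,K\rho/2\}$. In both cases the bound
$S_u\ge\ell_u-\epsilon+R_u/4$ gives
\begin{equation}
S_u\ge\epsilon\big[\,j-1+\min\{1,K\rho/2\}\big]-O(\eta).
\label{eq:supply}
\end{equation}

We can now compare surplus and demand. The bracket in
(\ref{eq:supply}) is at least $1$, because $j\ge2$ or
$\rho\ge\delta/2$. It is also at least $j-1+10\rho$. By
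(\ref{eq:demand}), $D_u\le\epsilon(2-2/j+8\rho)+O(\eta)$. Therefore
\begin{equation}
S_u\ge\epsilon-O(\eta),\qquad
S_u-D_u\ge\epsilon\Big[\frac{(j-1)(j-2)}{j}+2\rho\Big]-O(\eta).
\label{eq:final}
\end{equation}
The last bracket is non-negative because $j$ is an integer. For small
$\epsilon$, the error $O(\eta)=O(\sqrt\epsilon\,U_u)$ is at most
$U_u/8$. This proves (\ref{eq:B}), and with it part (ii).

The same inequalities describe the optimal networks. Fix
$\beta\ge\beta_0$ and let $C\to C_*$. Then the slack in
(\ref{eq:loss}) has integral $o(M)$, and the left side of
(\ref{eq:budget}) is $o(M)$. By (\ref{eq:transfer}) and
(\ref{eq:total}), the following holds outside a set of $o(n)$ nodes.
The quantities $1-C_u-\lambda_u$, $r_u$, $T_u$ and $U_u$ are $o(1)$;
donors have $S_u=o(1)$; and the other nodes have $S_u-D_u=o(1)$. For
a donor, $2\epsilon\lambda_u\le D_u\le r_u+S_u+T_u+U_u$, so
$\lambda_u=o(1)$. Any other node has $\lambda_u>1/10$, so $r_u=o(1)$
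gives $d_u=1-o(1)$. Such a node satisfies (\ref{eq:small}), and
(\ref{eq:final}) forces $\rho=o(1)$ and $j=2$. Then
(\ref{eq:demand}) and (\ref{eq:supply}) give $\lambda_u=1/2+o(1)$.
This proves part (iii).

How do regular lattices compare? A ring in which each node is coupled
to its $2k$ nearest neighbors has $C=3(k-1)/(4k-2)<3/4$ before any
shortcut is added. More generally, every sparse synchronizable
sequence of \textit{regular} networks obeys
\begin{equation}
\limsup C\le\beta/(\beta+2).
\label{eq:regular}
\end{equation}
To prove this, let $L=G/(k_{\max}+1)$, and let $\Lambda\ge1$ be its
largest eigenvalue. Its non-zero spectrum lies in
$[\Lambda/\beta,\Lambda]$. For $\phi=1_{N_u}$, regularity gives
$\langle\phi,L\phi\rangle=\lambda_u$, and therefore
\[
\int(L\phi)^2\le\Lambda(1+1/\beta)\lambda_u-(\Lambda^2/\beta)(1-1/M).
\]
Now $L\phi$ equals $q_{uv}$ at $v\in N_u$ and $-t_{uw}$ at
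$w\notin N_u$. Integrated over $u$, the left side becomes the
integral of $q_{uv}+t_{uw}$ over the paths $(u,v,w)$ with
non-adjacent ends. These paths have total mass $\int\lambda$. Since
$q_{uv}+q_{wv}+t_{uw}\ge d_v=1$, exchanging $u$ and $w$ shows that
the integral is at least $\frac12\int\lambda$. Thus
\[
\bar\lambda\ge\frac{(1-1/M)\,\Lambda^2}{\Lambda(\beta+1)-\beta/2}
\ge\frac{2(1-1/M)}{\beta+2},
\]
because the middle expression increases with $\Lambda\ge1$.

\begin{table}
\caption{Limiting clustering of sparse synchronizable networks,
rounded to four digits. The value $\beta=37.85$ corresponds to the
chaotic R\"ossler oscillators of Ref.~\cite{BP}.}
\label{tab:values}
\begin{ruledtabular}
\begin{tabular}{lcccc}
$\beta$ & 5 & 10 & 37.85 & 100\\
\hline
Upper bound for regular networks, Eq.~(\ref{eq:regular}) & 0.7143 & 0.8333 & 0.9498 & 0.9804\\
Cliques sharing single nodes, $C_*$ & 0.7647 & 0.8902 & 0.9729 & 0.9899\\
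Upper bound for all networks, Eq.~(\ref{eq:bracket}) & 0.8480 & 0.9123 & 0.9744 & 0.9901\\
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab:values} illustrates three points. First, $C_*$ exceeds
$\beta/(\beta+2)$ for all $\beta>3$. For large $\beta$, regular
networks must give up at least about $2/\beta$ of their clustering,
whereas about $1/\beta$ is enough in general. Second, the bracket
(\ref{eq:bracket}) is narrow for oscillators such as the R\"ossler
system. Third, near-maximal clustering does not require many edges.
The construction only uses that the non-trivial eigenvalues of the
backbone are $o(h)$. For fixed $h\ge3$, a random $h$-regular graph
has all of them at most $2\sqrt{h-1}+1$ in modulus with high
probability~\cite{Friedman}. One can therefore come within any fixed
distance of $C_*$ with $O(n)$ edges.

Several questions remain. The constant $\beta_0$ furnished by our
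proof lies far above the range $5\le\beta\le100$ quoted in~\cite{BP}.
In that range we have proved only the bracket (\ref{eq:bracket}), and
it would be useful to know whether $C_*$ is exact there. Our theorem
concerns the node average $C$. Transitivity, which weights each node
by its number of pairs of neighbors, poses a different extremal
problem for irregular networks. Finally, the optimal design routes
all communication between cliques through a small fraction of the
nodes. It is natural to ask how much more clustering must be given up
if synchronization is to survive the failure of some of them.

\begin{thebibliography}{99}
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
\bibitem{BP} M. Barahona and L. M. Pecora, Phys. Rev. Lett. \textbf{89}, 054101 (2002); arXiv:nlin/0112023.
\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109 (1998).
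\bibitem{MM} P. N. McGraw and M. Menzinger, Phys. Rev. E \textbf{72}, 015101(R) (2005).
\bibitem{Wu} X. Wu, B. Wang, T. Zhou, W. Wang, M. Zhao, and H. Yang, Chin. Phys. Lett. \textbf{23}, 1046 (2006).
\bibitem{NMLH} T. Nishikawa, A. E. Motter, Y.-C. Lai, and F. C. Hoppensteadt, Phys. Rev. Lett. \textbf{91}, 014101 (2003).
\bibitem{ABJ} F. M. Atay, T. B{\i}y{\i}ko\u{g}lu, and J. Jost, Physica D \textbf{224}, 35 (2006).
\bibitem{Watts} D. J. Watts, \textit{Small Worlds} (Princeton University Press, Princeton, 1999).
\bibitem{BM} D. Barmpoutis and R. M. Murray, \textit{Networks with the smallest average distance and the largest average clustering}, arXiv:1007.4031.
\bibitem{GHJR} M. Gentner, I. Heinrich, S. J\"ager, and D. Rautenbach, \textit{Large values of the clustering coefficient}, arXiv:1611.06135.
\bibitem{CLP} M. Chapman, N. Linial, and Y. Peled, \textit{Expander graphs -- both local and global}, arXiv:1812.11558.
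\bibitem{GS} D. F. Gleich and C. Seshadhri, \textit{Vertex neighborhoods, low conductance cuts, and good seeds for local community methods}, in Proc. KDD (2012); arXiv:1112.0031.
\bibitem{YBL} H. Yin, A. R. Benson, and J. Leskovec, \textit{The local closure coefficient: a new perspective on network clustering}, in Proc. WSDM (2019).
\bibitem{GM} R. Grone and R. Merris, SIAM J. Discrete Math. \textbf{7}, 221 (1994).
\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195}, No. 910 (2008).
\end{thebibliography}

\end{document}
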